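# Masking Suffices: Near-Optimal Secure Aggregation against Every Family of Adversarial Patches

Claude

*Autonomous unpublished manuscript*

## Abstract

PatchGuard reduces defense against adversarial patches to secure aggregation: predicting from local features when some of them are corrupted. It masks part of the local class evidence and adds up the rest, and it leaves open whether another mechanism could do much better. We prove that none can when the features are independent given the class. For any two classes on $d$ such features and **any** family of patch shapes, a sum of local evidence under binary masks certifies, against $k$ patches, an accuracy at most $\varepsilon$ below that of the best classifier against $k\cdot\mathrm{poly}(\log d,1/\varepsilon)$ patches. The loss does not depend on the feature distributions or on the number of shapes. The matching attack works against all classifiers at once and places its patches without seeing the input. Its main ingredient is a method for rounding a first-moment obstruction to masking into a coupling of product distributions.

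## 1 Introduction

A patch attacker controls all pixels in a region of its choice [4]. Provable defenses guarantee the prediction on certified inputs regardless of the contents of that region [5]. Xiang, Bhagoji, Sehwag and Mittal [19] observed that small receptive fields confine the damage to a window of features, so that the remaining task is to aggregate the features securely. Proposed mechanisms include clipping [22], voting [12, 13], robust masking [19] and double masking [20, 21].

Each mechanism has a sound certificate, but soundness does not say how much robustness is left unclaimed. Xiang et al. ask for better aggregation mechanisms and discuss the difficulty of multiple patches and unknown shapes. In those settings the attacker chooses among exponentially many overlapping regions, and a defense that exploits interactions between features might tolerate far larger attacks than any masked sum.

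### 1.1 Contributions

Let $\mathrm{opt}(k)$ be the best robust accuracy of any classifier against $k$ patches from a given family. Let $\mathrm{mask}(k)$ be the best certified accuracy of a masked sum. For independent features we prove

$$\mathrm{opt}(Kk)-\varepsilon\;\le\;\mathrm{mask}(k)\;\le\;\mathrm{opt}(k),\qquad K\le(\varepsilon^{-1}\log d)^{C},$$

where $C$ is a universal constant.

**Insight: Evidence That Cannot Be Masked Can Be Forged.** The cheapest fractional masks solve a linear program. If they remove too much evidence, the dual program supplies a random patch that can cancel part of that evidence on average.

**Insight: Hide the Patch from a Chain of Observers.** Cancellation on average is insufficient, because a nonlinear classifier may locate the patch. We construct $O(\log d)$ observers who know successively less about it. The attacker weakens its forgery whenever one of them sees more than expected. Enough survives that polylogarithmically many patches cancel the evidence in distribution.

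In summary:

1. We prove that masking is a near-optimal secure aggregation mechanism for every patch family and every pair of product distributions (Theorem 1).
2. We show that one fixed evidence map and binary masks suffice.
3. We show that choosing patch locations after seeing the input gains the attacker at most a polylogarithmic factor.

## 2 Problem Formulation

This section defines the data, the attacker and the defense, and then fixes terminology. Logarithms are natural. The constants $c,C$ and those in $O(\cdot)$ are universal.

### 2.1 Classification Model

The label $y$ is uniform on $\{-1,+1\}$. Given $y$, the local features $x_1,\dots,x_d$, with $d\ge3$, are independent, and $x_i$ has an arbitrary law $P_i^y$ on a finite alphabet. We regard the alphabets as disjoint, so that a *symbol* determines its location.

### 2.2 Attack Formulation

**Attacker capability.** A threat model is a nonempty family $\mathcal W$ of subsets of $[d]$, called *windows*. The attacker rewrites the features in one window. The *robust accuracy* of a classifier is the probability that it outputs $y$ on every such rewriting of $x$. To model $k$ patches, let $\mathcal W$ consist of all unions of $k$ patch regions.

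**Blind attacks.** A *blind $K$-attack* draws $K$ windows independently of $(x,y)$. It then sees $(x,y)$ and rewrites features in their union. It has no access to the classifier.

### 2.3 Defense Formulation

Let $\mathcal U=\{W\cup W':W,W'\in\mathcal W\}$. A *masking defense* consists of an evidence value $u(a)\in\mathbb R$ for each symbol, a threshold $b$, and a mask $M_U$ for each $U\in\mathcal U$. A mask $M_U$ is a set of symbols containing all those located in $U$. Equivalently, it is a binary tensor over the one-hot feature map. Define

$$s_U(x)=\sum_i u(x_i)\,\mathbf 1\{x_i\notin M_U\}.$$

The defense predicts $+1$ exactly when $\max_W\min_{W'}s_{W\cup W'}(x)>b$. It *certifies* $(x,+1)$ if all $s_U(x)>b$, and $(x,-1)$ if all $s_U(x)\le b$.

**Soundness.** This is the double-masking argument of PatchCleanser [20]. An attack on $W_0$ changes no score $s_{W_0\cup W}$. For a certified positive input, take $W=W_0$ in the maximum. For a certified negative input, take $W'=W_0$ in each minimum. Certified accuracy is therefore at most robust accuracy.

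### 2.4 Terminology

Fix a sufficiently small $\varepsilon>0$. We prove bounds with error $O(\varepsilon)$ and rescale at the end. Put

$$\ell=\log(d/\varepsilon),\qquad \zeta=\varepsilon^{10}/\ell^2,\qquad n_0=d\lceil d/\varepsilon\rceil .$$

**Paired models.** Write $P^y(a)=\mu(a)(1+y\theta(a))$, where $\mu=(P^++P^-)/2$. Appendix A reduces the problem to the following case. Each alphabet consists of a *blank* with $\theta=0$ and of *pairs* $e=\{e^+,e^-\}$ with

$$\mu(e^+)\theta(e^+)=-\mu(e^-)\theta(e^-)=\delta_e/2 .$$

There are at most $n_0$ pairs in total, and each has $\delta_e\ge\varepsilon/n_0$.

| Notation | Description |
|---|---|
| $\theta_e=\max_{a\in e}\lvert\theta(a)\rvert$ | Strength of a pair |
| $g_e=\sum_{a\in e}\mu(a)\theta(a)^2$ | Information in a pair |
| $G(S)=\sum_{e\in S}g_e$ | Information in a set $S$ of pairs |
| $S[U]$ | Pairs of $S$ located in $U$ |
| $\alpha(S)$ | Best clean accuracy when all symbols outside $S$ are replaced by blanks |

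The definitions give $g_e\ge\delta_e\theta_e/2$, $\theta_e\ge\delta_e/2$ and $G(S)\le d$. In particular, $\delta_e,\theta_e,g_e\ge e^{-O(\ell)}$.

**Noise and width.** Draw independent $X_i\sim\mu_i$ and uniform signs $\sigma_i$. For a pair $e$ at location $i$, let $\xi_e=\sigma_i|\theta(X_i)|\mathbf 1\{X_i\in e\}$. Then $\mathbb E\xi_e^2=g_e$ and $\mathbb E|\xi_e|=\delta_e$. Pairs at one location exclude each other, and $(\cosh z-1)/z^2$ increases with $|z|$, so

$$\log\mathbb E\,e^{\langle t,\xi\rangle}\le\sum_e\frac{g_e}{\theta_e^2}\big(\cosh(t_e\theta_e)-1\big).\tag{1}$$

The *width* of a finite family $\mathcal F$ of vectors is $r(\mathcal F)=\mathbb E\max_{m\in\mathcal F}\langle m,\xi\rangle$. We use two standard inequalities [11].

- *Contraction.* For 1-Lipschitz functions $f_i$ and a finite set of vectors $t$, we have $\mathbb E\max_t\sum_i\sigma_if_i(t_i)\le\mathbb E\max_t\sum_i\sigma_it_i$. Conditioning on $X$ shows that coordinatewise 1-Lipschitz maps do not increase $r$.
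- *Symmetrization.* For independent $Y_i$ and a finite family of tuples of functions $(f_i)$, we have $\mathbb E\max_f\sum_i(f_i(Y_i)-\mathbb Ef_i(Y_i))\le2\,\mathbb E\max_f\sum_i\sigma_if_i(Y_i)$, where the signs are fresh.

## 3 The Masking Defense

We first show why masks matter. We then construct the defense.

### 3.1 Why are masks needed?

Take $d=m^6$ features in $\{\pm1\}$ with mean $y/m^2$, and let a patch cover one of $m$ equal blocks. By Hoeffding's inequality, all block sums have sign $y$ with probability at least $1-me^{-m/2}$. Masking blocks then certifies any $k<m/2$ patches.

Clipping or voting on these features gives a threshold on some $\langle w,x\rangle$. Let $B$ be the block maximizing $\|w_B\|_1$. Couple a positive and a negative input so that each coordinate differs with probability $m^{-2}$. Their sums outside $B$ have expected absolute difference at most $2\|w_B\|_1/m$. Both are robustly classified only if that difference exceeds $2\|w_B\|_1$. A single patch therefore holds the accuracy to $1/2+1/(2m)$.

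### 3.2 Overview

For a set $S$ of pairs, define the *masking cost*

$$\omega(S)=\min\Big\{\mathbb E\max_{U\in\mathcal U}\langle m_U,g+\xi\rangle\;:\;m_U\in\mathbb R^S,\ m_U\ge\mathbf 1_{S[U]}\Big\}.$$

The term $g$ measures the signal lost under a mask. The term $\xi$ measures the noise an attacker can collect by choosing among masks.

**Algorithm 1 (construction of the defense).**

1. Let $S$ be the set of all pairs.
2. While $\omega(S)>\zeta G(S)$, discard from $S$ the set $A$ given by Lemma 1.
3. Put $\beta=1-\varepsilon^4$. Set $u(a)=\log\frac{1+\beta\theta(a)}{1-\beta\theta(a)}$ on the symbols of $S$, and $u(a)=0$ elsewhere.
4. Take the masks from Lemma 2 and the threshold from Lemma 3.

Symbols outside $S$ carry no evidence, so we describe masks as subsets of $S$.

### 3.3 Discarding Vulnerable Evidence

Let $h(z)=z\log(1+z)$ and $\psi_e(z)=g_e\theta_e^{-2}\,h(\theta_e|z-1|)$. Put $D_{\max}=1+2n_0/\varepsilon=e^{O(\ell)}$.

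**Lemma 1.** *Suppose $\omega(S)>\zeta G(S)$. Then there are a set $A\subseteq S$ with $G(A)\ge\zeta G(S)/2$, a random $U\in\mathcal U$, and a function $D=D(U)\in[0,D_{\max}]^A$ such that*

$$\mathbb ED_e=1,\qquad \mathbb E\big[D_e\mathbf 1\{e\in A[U]\}\big]\ge\zeta/2\qquad(e\in A).\tag{2}$$

*Moreover, every finite-valued $Z$ jointly distributed with $U$ satisfies*

$$\sum_{e\in A}\mathbb E\,\psi_e\big(\mathbb E[D_e\mid Z]\big)\le2\,I(U;Z).\tag{3}$$

*Proof.* Write the expected maximum in $\omega(S)$ as a maximum over channels from $\xi$ to $U$. These channels form a compact convex set, and the objective is bilinear. By the minimax theorem, some channel satisfies

$$\inf_m\mathbb E\langle m_U,\mathbb E[g+\xi\mid U]\rangle=\omega(S).$$

Put $D_e=1+\mathbb E[\xi_e\mid U]/g_e$. Then $\mathbb ED_e=1$ and $D_e\le1+\theta_e/g_e\le D_{\max}$. Also $D_e\ge0$ almost surely, since otherwise the infimum is $-\infty$. The infimum is thus attained at $m_U=\mathbf 1_{S[U]}$, which gives

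$$\sum_{e\in S}g_e\,\mathbb E[D_e\mathbf 1\{e\in S[U]\}]>\zeta G(S).$$

Each expectation is at most $1$. The pairs for which it is at least $\zeta/2$ therefore form a set $A$ with $G(A)\ge\zeta G(S)/2$.

For (3), make $Z$ conditionally independent of $\xi$ given $U$. Then $\mathbb E[\xi_e\mid Z]=g_e(\mathbb E[D_e\mid Z]-1)$. Fix a value of $Z$ and let $z_e=\theta_e|\mathbb E[D_e\mid Z]-1|$. By (1) and the variational formula for relative entropy,

$$\mathrm{KL}\big(\mathrm{law}(\xi\mid Z)\,\|\,\mathrm{law}(\xi)\big)\ge\sum_{e\in A}\frac{g_e}{\theta_e^2}\sup_{s\ge0}\,(sz_e-\cosh s+1).$$

At $s=\log(1+z_e)$ we have $\cosh s-1=\frac12(e^s-1)(1-e^{-s})\le sz_e/2$. Each supremum is therefore at least $h(z_e)/2$. Average over $Z$ and use $I(\xi;Z)\le I(U;Z)$. ∎

We call $(U,D)$ the *witness* of $A$. Every nonempty $S$ has $e^{-O(\ell)}\le G(S)\le d$, so Algorithm 1 discards $O(\ell/\zeta)$ sets.

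### 3.4 Binary Masks

We round the fractional masks by chaining. A pair leaves the chain at the scale where its noise stops behaving like a Gaussian.

**Lemma 2.** *There are sets $M_U$ with $S[U]\subseteq M_U\subseteq S$ such that $\max_UG(M_U)$ and $r(\{\mathbf 1_{M_U}\})$ are both $O(\ell^2\omega(S))$.*

*Proof.* Let $\omega=\omega(S)$. Optimal fractional masks have width at most $\omega$, and they satisfy $\langle m_U,g\rangle\le\omega$ by Jensen's inequality. Truncating entries at $1$ preserves both bounds, by contraction. We obtain $\mathcal F=\{m_U\}\subseteq[0,1]^S$ with $m_U=1$ on $S[U]$. If $\omega=0$, empty masks suffice, so assume $\omega>0$.

*Nets.* Let $S_j=\{e\in S:\theta_e\le2^{-j}\}$, and choose $1\le J=O(\ell)$ with $S_{J+1}=\emptyset$. Put

$$\|m\|_j^2=\sum_{e\in S_j}g_em_e^2,\qquad\Delta_j=80\,\omega\,2^{-j}.$$

Let $\mathcal N_0=\{0\}$. For $j\ge1$, let $\mathcal N_j\subseteq\mathcal F$ be a maximal set whose pairwise squared $\|\cdot\|_j$-distances exceed $\Delta_j$. For every $j\ge0$, choose $\pi_j(U)\in\mathcal N_j$ with $\|m_U-\pi_j(U)\|_j^2\le\Delta_j$.

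We claim that $\log|\mathcal N_j|=O(2^j\omega)$. Since $\|\cdot\|_j\le\|\cdot\|_{j-1}$, the set $\mathcal N_j$ splits into at most $|\mathcal N_{j-1}|$ clusters of squared diameter at most $8\Delta_j$. Consider a cluster of size $N\ge2$, and put $t=2^{j-1}$.

For $m$ in the cluster, define $\Pr_m$ by biasing the signs independently: when $X_i\in e\in S_j$, give $\sigma_i$ the conditional mean $tm_e|\theta(X_i)|\le1/2$. Then $\mathbb E_m\xi_e=tg_em_e$ on $S_j$. Bounding relative entropy by $\chi^2$ for each sign gives

$$\mathrm{KL}(\Pr\nolimits_m\|\Pr\nolimits_{m'})\le\tfrac43t^2\|m-m'\|_j^2=O(2^j\omega).$$

Estimate $m$ by maximizing $\sum_{e\in S_j}m'_e\xi_e-t\|m'\|_j^2/2$ over the cluster. An error forces

$$\max_{m'}\sum_{e\in S_j}(m'_e-m_e)(\xi_e-\mathbb E_m\xi_e)\ge t\Delta_j/2=20\omega.$$

This maximum is nonnegative. Its mean is at most $2\omega$, by symmetrization and contraction, so the error probability is at most $0.1$. Fano's inequality gives

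$$0.4\log N\le0.9\log N-0.33\le O(2^j\omega).$$

Summing over scales proves the claim.

*Chained part.* For $1\le j\le J$, let

$$M_{U,j}=\{e\in S_j:\pi_j(U)_e-\pi_{j-1}(U)_e\ge1/(2J)\}.$$

Then $G(M_{U,j})\le16J^2\Delta_{j-1}$, and there are at most $|\mathcal N_j||\mathcal N_{j-1}|$ such sets. Apply (1) with $s=2^j/J$, using $\cosh z-1\le z^2$ on $[0,1]$:

$$r(\{\mathbf 1_{M_{U,j}}\})\le s^{-1}\log(|\mathcal N_j||\mathcal N_{j-1}|)+s\max_UG(M_{U,j})=O(J\omega).$$

The union $M'_U=\bigcup_jM_{U,j}$ has indicator $\min(1,\sum_j\mathbf 1_{M_{U,j}})$. By contraction these indicators have width $O(J^2\omega)$. Also $G(M'_U)=O(J^2\omega)$.

*Remainder.* Let $M''_U=S[U]\setminus M'_U$, so that $G(M''_U)\le\omega$. For $e\in S_j\setminus S_{j+1}$, put $f_{U,e}=(m_{U,e}-\pi_j(U)_e)^2$. If $e\in M''_U$, telescoping gives $\pi_j(U)_e\le1/2$, and hence $f_{U,e}\ge1/4$.

On $S_j\setminus S_{j+1}$ we have $\mathbb E|\xi_e|=\delta_e\le2^{j+2}g_e$. The differences $m_U-\pi_j(U)$ have width at most $2\omega$, and squaring is 2-Lipschitz on $[-1,1]$. Symmetrization and contraction now give

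$$\mathbb E\max_U\sum_{e\in S_j\setminus S_{j+1}}f_{U,e}|\xi_e|\le2^{j+2}\Delta_j+8\omega=O(\omega).$$

Summing over $0\le j\le J$ yields $r(\{\mathbf 1_{M''_U}\})=O(J\omega)$. Take the disjoint union $M_U=M'_U\cup M''_U$. ∎

## 4 Provable Robustness Analysis

From now on, $S$ is the final set in Algorithm 1. We show that the defense certifies nearly all the accuracy that $S$ offers on clean inputs.

**Lemma 3.** *For some threshold $b$, the certified accuracy is at least $\alpha(S)-O(\varepsilon)$.*

*Proof.* Write $G=G(S)$. For a pair $e\in S$ at location $i$, let $u_e=u(x_i)\mathbf 1\{x_i\in e\}$, and let $s=\sum_eu_e$ be the unmasked score. By convexity, $|u(a)|\le\Lambda|\theta(a)|$, where $\Lambda=\log\frac{1+\beta}{1-\beta}=O(\log\frac1\varepsilon)$. Given $y$, we have

$$\beta^2g_e\le y\,\mathbb Eu_e\le2\Lambda g_e,\qquad\mathbb Eu_e^2\le2\Lambda^2g_e.\tag{4}$$

To see the lower bound, let $\tilde P^y=\mu(1+y\beta\theta)$. Since $\theta u\ge0$ and $\tilde P^+(e)=\tilde P^-(e)$,

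$$y\,\mathbb Eu_e\ge\sum_{a\in e}\tilde P^y\log\frac{\tilde P^y}{\tilde P^{-y}}\ge\sum_{a\in e}\Big(\sqrt{\tilde P^+}-\sqrt{\tilde P^-}\Big)^2\ge\beta^2g_e .$$

The two conditional means thus have opposite signs. They differ by $2\sum_{a\in e}\mu\theta u\le2\Lambda g_e$, which gives the upper bound. The second-moment bound follows from $P^y\le2\mu$.

Next we bound $\Xi=\max_U|s-s_U|$. Let $\omega'=O(\varepsilon^{10}G)$ be the bound from Lemma 2. Let $Y_U$ be $s-s_U$ minus its mean given $y$. By (4), that mean has absolute value at most $2\Lambda\omega'$, and $\mathbb EY_U^2\le2\Lambda^2\omega'$.

A sample from $\mu_i$ can be generated by a fair choice between independent samples from $P_i^y$ and $P_i^{-y}$, each with its own sign. Jensen's inequality therefore shows that widths computed under $P^y$ are at most twice those under $\mu$. Symmetrization and contraction give $\mathbb E\max_U(\pm Y_U)\le4\Lambda\omega'$. For any fixed $U_0$,

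$$\max_U|Y_U|\le|Y_{U_0}|+\max_UY_U+\max_U(-Y_U).$$

Consequently,

$$\mathbb E\,\Xi=O\big(\Lambda(\omega'+\sqrt{\omega'})\big)=O(\varepsilon^9G+\varepsilon^4\sqrt G).\tag{5}$$

*Case I: $G\ge\varepsilon^{-2}$.* By (4) and Chebyshev's inequality, $ys>G/4$ except with probability $O(\Lambda^2/G)=O(\varepsilon)$. By (5), $\Xi<G/4$ except with probability $O(\varepsilon)$. The threshold $b=0$ certifies accuracy $1-O(\varepsilon)$.

*Case II: $G<\varepsilon^{-2}$.* By (5), $\Xi\le\varepsilon^2$ except with probability $O(\varepsilon)$. Averaging over $b\in[-\varepsilon,\varepsilon]$ gives a $b$ with $\Pr(|s-b|\le\varepsilon^2)\le\varepsilon$. The certified accuracy is then within $O(\varepsilon)$ of the clean accuracy of the test $s>b$.

Blank the symbols outside $S$. The score $s$ is the log-likelihood ratio for the laws $\tilde P^y$, so the test is within $O(\varepsilon)$ of optimal for them. For $|z|\le1$, convexity gives

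$$\big(\sqrt{1+z}-\sqrt{1+\beta z}\big)^2\le(1-\beta)\big(\sqrt{1+z}-1\big)^2\le\varepsilon^4z^2 .$$

Squared Hellinger distance is subadditive over products. The blanked products of $P^y$ and $\tilde P^y$ are therefore within total variation $\sqrt{\varepsilon^4G}\le\varepsilon$. The test thus has accuracy at least $\alpha(S)-O(\varepsilon)$. ∎

## 5 Provable Optimality Analysis

We now show that an attacker can cancel all the discarded evidence. Fix a label $y$ and a discarded set $A$ with witness $(U,D)$. For $e\in A$, the attacker will add copies of $e^{-y}$, the symbol that speaks against $y$. Put $\lambda_e=P^y(e^{-y})$, so that

$$\lambda_e+\delta_e=P^{-y}(e^{-y})\ge\mu(e^{-y})\ge\delta_e/(2\theta_e).\tag{6}$$

### 5.1 Hiding One Patch

A *round* has parameters $\tau>0$, $\kappa\ge1$ and a large integer $n$. Each pair has $n$ *slots*, and all slots are processed in a fixed order. A slot of $e$ holds an independent clean bit with mean $\tau\lambda_e/n$. The attacker draws $U$ independently of these bits. It may turn zeros into ones in the slots of $A[U]$.

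Let $B=(B_t)$ be the output bits. Slot $t$ has *lift* $z$, given some information, if the conditional probability of $B_t=1$ is $\tau(\lambda_e+\kappa\delta_ez)/n$. The attacker produces a lift $z$ by flipping a clean zero with the appropriate probability. We take $n$ large enough that all lifts in $[0,D_{\max}]$ give probabilities at most $1/2$.

The next lemma keeps the lift small for an observer who sees only the output, while retaining a substantial average lift.

**Lemma 4.** *Suppose $\tau\kappa^2\le c\zeta^2/\ell^3$, and let $A'\subseteq A$ be nonempty. There is a strategy on the slots of $A'$ under which the lift of slot $t$ given $B_{<t}$ is $c_tz_t$. Here $z_t\in[0,1]$ is a function of $B_{<t}$, and $c_t\in[0,1]$ is any function of $B_{<t}$, which may be chosen after $z_t$. The averages $\bar z_e$ of $z_t$ over the slots of $e$ satisfy*

$$\mathbb E\sum_{e\in A'}g_e\bar z_e\ge\zeta G(A')/4 .$$

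*Proof.* Restrict all vectors to $A'$ and write $G=G(A')$. Define

$$\varphi(z)=z\log z-z+1,\qquad\Phi(v)=\sum_eg_e\varphi(v_e),\qquad\Psi(v)=\sum_e\psi_e(v_e).$$

We have $\varphi(z)\le2h(|z-1|)$ for $z\ge0$, and $h(z)\le\theta^{-2}h(\theta z)\le z^2$ for $0<\theta\le1$. Hence $\Phi\le2\Psi$ and $\psi_e(z)\le g_e(z-1)^2$. Put

$$L=\lceil\log_2(1+D_{\max}^2)\rceil,\qquad\sqrt\eta=\frac{\zeta}{4(L+1)},\qquad\gamma=16\tau\kappa^2 .$$

For small $c$, the hypothesis gives $\gamma\le\eta/(6\log D_{\max})$.

*Step 1: the observers.* We construct a Markov chain $U=Z_0\to Z_1\to\dots\to Z_L$. Write $D^j=\mathbb E[D\mid Z_j]$ and $H_j=G+\mathbb E\Psi(D^j)$. Given $Z_{j-1}$, consider the functional

$$F_j(Z)=\mathbb E\,\Phi\big(\mathbb E[D^{j-1}\mid Z]\big)-\frac{\eta G}{\gamma H_{j-1}}\,I(Z_{j-1};Z)$$

over all finite-valued $Z$ jointly distributed with $Z_{j-1}$. A constant $Z$ gives $0$, and the first term is at most $G\log D_{\max}$. Choose the channel to $Z_j$ so that

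$$F_j(Z_j)\ge\max(0,\ \sup F_j-\eta G).$$

Nonnegativity implies $I(Z_{j-1};Z_j)\le H_{j-1}/6$. By data processing and (3), $H_j\le G+H_{j-1}/2$. Since $H_0\le G(1+D_{\max}^2)$, we get $H_L\le3G$. Finally, let $Z_{L+1}$ be constant, so that $D^{L+1}=\mathbf 1$.

*Step 2: the strategy.* The attacker samples the whole chain before the round. At slot $t$ of pair $e$, the joint law of the chain and $B_{<t}$ is already defined. Set $w_0=D_e\mathbf 1\{e\in A[U]\}$. For $1\le j\le L+1$, set

$$q_j=\mathbb E[w_{j-1}\mid Z_{\ge j},B_{<t}],\qquad w_j=\min(q_j,D^j_e).$$

The attacker applies the lift $c_tw_0\prod_{j=1}^{L+1}(w_j/q_j)$, where $0/0=0$. This lift vanishes outside $A[U]$.

The ratio $w_j/q_j$ is a function of $(Z_{\ge j},B_{<t})$. Taking conditional expectations successively shows that the lift given $(Z_{\ge j},B_{<t})$ is

$$c_t\,w_j\prod_{i>j}(w_i/q_i)\in[0,D^j_e].\tag{7}$$

Thus $z_t=w_{L+1}$ has the required form. It remains to bound the loss caused by the minima.

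*Step 3: the output reveals little.* For $p,p'\le1/2$, comparison of second derivatives in $p$ gives $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))\le2p'\varphi(p/p')$. By (6), a bit with lift $z$ therefore has divergence from a bit with lift $1$ at most

$$\frac{4\tau\kappa\delta_e}{n}\,|z-1|\log(1+2\kappa\theta_e|z-1|)\le\frac{\gamma}{n}\,\psi_e(z).$$

Here we used $\log(1+2\kappa v)\le2\kappa\log(1+v)$ and $\delta_e\le2g_e/\theta_e$. For $z\in[0,D^j_e]$ we have $\psi_e(z)\le g_e+\psi_e(D^j_e)$.

Mutual information is at most the expected divergence from any fixed reference law. Take independent bits with lift $1$ as the reference. The chain rule and (7) give

$$I(Z_{\ge j};B)\le\gamma H_j\qquad(0\le j\le L).\tag{8}$$

*Step 4: no observer changes its estimate much.* Let $\hat D^j=\mathbb E[D^{j-1}\mid Z_{\ge j},B]$. We claim that

$$\mathbb E\Phi(\hat D^j)-\mathbb E\Phi(D^j)\le2\eta G\qquad(1\le j\le L+1).\tag{9}$$

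For $j\le L$, the Markov property and (8) give

$$I(Z_{j-1};Z_{\ge j},B)=I(Z_{j-1};Z_j)+I(Z_{j-1};B\mid Z_{\ge j})\le I(Z_{j-1};Z_j)+\gamma H_{j-1}.$$

The variable $(Z_{\ge j},B)$ is a competitor in the supremum defining $Z_j$. Hence $F_j(Z_{\ge j},B)\le F_j(Z_j)+\eta G$, which yields (9). There is no circularity, because that supremum ranges over all channels and does not refer to the strategy.

For $j=L+1$, draw $B'$ from the law of $B$ given $Z_L$, conditionally independently of $U$. Then $\mathbb E[D\mid B']$ has the law of $\hat D^{L+1}$. By (3) and (8),

$$\mathbb E\Phi(\hat D^{L+1})\le4I(U;B')\le4I(Z_L;B)\le12\gamma G\le2\eta G.$$

*Step 5: the loss.* Since $w_{j-1}\le D^{j-1}_e$, Jensen's inequality gives, for every slot of $e$,

$$\mathbb Ew_{j-1}-\mathbb Ew_j=\mathbb E(q_j-D^j_e)_+\le\mathbb E(\hat D^j_e-D^j_e)_+ .$$

Both $\hat D^j_e$ and $D^j_e$ are nonnegative with mean $1$, so they are probability densities. Since $\mathbb E[\hat D^j_e\mid Z_j]=D^j_e$, their relative entropy is $\mathbb E\varphi(\hat D^j_e)-\mathbb E\varphi(D^j_e)$. Pinsker's inequality, Cauchy–Schwarz and (9) give

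$$\sum_eg_e\,\mathbb E(\hat D^j_e-D^j_e)_+\le G\sqrt\eta .$$

By (2), the $g$-weighted mean of $w_0$ is at least $\zeta G/2$. The $L+1$ minima remove at most $(L+1)G\sqrt\eta=\zeta G/4$. ∎

### 5.2 Completing the Forgery

Repeated rounds bring the total observed lift of every pair to a prescribed value. This removes the dependence between pairs.

**Lemma 5.** *For some $R=O(\ell^6/\zeta^4)$, there are independent copies $U_1,\dots,U_R$ of $U$ and random count vectors $N\le N'$ indexed by $A$ such that:*

1. *$N$ is independent of $(U_1,\dots,U_R)$, and $N'=N$ outside $A[U_1\cup\dots\cup U_R]$;*
2. *the laws of $N$ and $N'$ are within total variation $\varepsilon/n_0$ of $\bigotimes_e\mathrm{Poi}(\ell\lambda_e)$ and $\bigotimes_e\mathrm{Poi}(\ell(\lambda_e+\delta_e))$, respectively.*

*Proof.* Take $\kappa=C\ell/\zeta$, $R=\lceil\kappa^2\ell^4/(c\zeta^2)\rceil$, $\tau=\ell/R$ and $V=R/\kappa\ge1$. Run $R$ rounds with fresh copies of $U$ and fresh clean bits. Let $N_e$ and $N'_e$ count the clean ones and the output ones of $e$. Property 1 holds by construction.

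Let $V_e$ be the sum of $\bar z_e$ over completed rounds, and call $e$ *active* while $V_e<V$. In each round, condition on all earlier output and apply Lemma 4 to the set $A'$ of active pairs. Leave the other slots untouched and process them last. Use $c_t=1$, except that $c_t$ is reduced as needed to stop the cumulative sum of $c_tz_t/n$ for each pair at $V$.

Consider the potential

$$\Pi=\sum_{e\text{ active}}g_e\Big(1-\frac{V_e}{2V}\Big),$$

which lies between $G(A')/2$ and $G(A')$. A round decreases it by at least $\sum_eg_e\bar z_e/(2V)$. By Lemma 4, its expectation shrinks by a factor $1-\zeta/(8V)$ per round, and ends below $d\,e^{-\zeta\kappa/8}$. Since $g_e\ge e^{-O(\ell)}$, a large $C$ makes the probability that any pair stays active at most $\varepsilon/(2n_0)$.

Let $p_t$ be the probability of $B_t=1$ given all earlier output. When no pair stays active, the sum of $p_t$ over the slots of $e$ is exactly

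$$R\tau\lambda_e+\tau\kappa\delta_eV=\ell(\lambda_e+\delta_e).$$

We finish with a standard Poisson approximation (compare [8]). Realize the law of the output using independent unit-rate Poisson processes, one per pair. Slot $t$ reads the next unread interval of length $-\log(1-p_t)$ and reports whether it contains a point. As $n\to\infty$, these lengths tend to zero uniformly. When no pair stays active, their total for $e$ is $\ell(\lambda_e+\delta_e)+o(1)$. Outside a further event of probability $o(1)$, every $N'_e$ therefore equals the number of points of its process in $[0,\ell(\lambda_e+\delta_e)]$.

The $N_e$ are independent binomials converging to $\mathrm{Poi}(\ell\lambda_e)$. A sufficiently large $n$ gives property 2. ∎

### 5.3 The Main Theorem

**Theorem 1.** *There is a universal constant $C$ with the following property. Let $0<\varepsilon\le1/2$. Consider any two product distributions on $d\ge3$ finite-valued features, and any threat model $\mathcal W$. Then there are a number $\alpha$ and an integer $K\le(\varepsilon^{-1}\log d)^C$ such that:*

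1. *some masking defense has certified accuracy at least $\alpha$ against $\mathcal W$;*
2. *some blind $K$-attack holds every classifier to accuracy at most $\alpha+\varepsilon$, even if the classifier is randomized and knows the attack.*

*Proof.* By Appendix A and Lemma 3, it suffices to construct, in a paired model, a blind attack that limits accuracy to $\alpha(S)+O(\varepsilon)$.

Given $y$, create $\mathrm{Poi}(\ell P^y(a))$ tokens of each symbol $a$, independently. Give the tokens independent uniform timestamps. Let $x_i$ be the earliest token at location $i$, or a blank if there is none. Some location is empty with probability at most $de^{-\ell}=\varepsilon$, so $x$ is within total variation $\varepsilon$ of a clean input.

Apply Lemma 5 independently to each discarded set. For the symbols $e^{-y}$ of discarded pairs, use the counts $N_e$ in place of the Poisson counts when forming $x$. Then add $N'_e-N_e$ further tokens with fresh timestamps, and let $x'$ consist of the new earliest tokens.

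The vector $x$ is independent of the sampled windows, whose law does not depend on $y$. The vector $x'$ differs from $x$ only inside those windows. There are at most $n_0$ discarded sets, so $x$ is still within $O(\varepsilon)$ of a clean input. Likewise, $x'$ is within $O(\varepsilon)$ of $\bigotimes_iQ_i^y$, where

$$Q_i^y(a)=\frac1{1+\rho_i}\begin{cases}\max(P^+(a),P^-(a))&\text{if $a$ belongs to a discarded pair,}\\ P^y(a)&\text{otherwise,}\end{cases}$$

and $\rho_i$ is the sum of $\delta_e$ over the discarded pairs at location $i$.

On a real input, the attacker draws the windows and then samples $x'$ from its conditional law given $x$, $y$ and the windows. If $x$ has probability zero in the construction, it changes nothing. This is a blind attack, and its output is within $O(\varepsilon)$ of $\bigotimes_iQ_i^y$.

The law $Q_i^y$ can be simulated without knowing $y$ from a clean feature whose symbols outside $S$ are blanked. Keep a symbol of $S$ with probability $1/(1+\rho_i)$. In every other case, draw from the normalized restriction of $Q_i^y$ to symbols outside $S$, which does not depend on $y$. No classifier therefore exceeds accuracy $\alpha(S)+O(\varepsilon)$.

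Each copy of $U$ is a union of two windows, so the attack uses

$$2R\cdot O(\ell/\zeta)=O(\ell^7/\zeta^5)=O(\varepsilon^{-50}\ell^{17})$$

windows. Rescaling $\varepsilon$ completes the proof. ∎

## 6 Discussion

This section draws consequences of Theorem 1 and states its limits.

### 6.1 Consequences for Related Defenses

**Multiple patches.** Apply Theorem 1 to unions of $k$ patches. This gives $\mathrm{opt}(Kk)-\varepsilon\le\mathrm{mask}(k)\le\mathrm{opt}(k)$. By Section 3.1, the same statement fails by a polynomial factor for unmasked sums of the features.

**Large receptive fields.** If the $x_i$ are disjoint image blocks, then $\mathrm{opt}$ ranges over all image classifiers. For conditionally independent blocks, evidence computed from one block at a time is thus sufficient, up to the factor $K$.

**Adaptive placement.** Since $\alpha\le\mathrm{opt}(k)$, one blind attack with $Kk$ patches holds every classifier to accuracy $\mathrm{opt}(k)+\varepsilon$.

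**Unknown shapes.** On a square grid of $d$ cells, let $\mathcal W$ contain all connected regions of area at most $a$, where $a\ge\sqrt d$. Joining $K$ such regions to a corner gives one connected region of area at most $3Ka$. Masking therefore certifies area $a$ with accuracy at most $\varepsilon$ below the optimum at area $3Ka$.

**More classes.** Suppose there are $q$ equally likely classes and some classifier has robust error $\nu$ against $Kk$ patches. Build a masking defense for each two classes, and predict a class that wins all its comparisons. A union bound gives certified error at most $(q-1)(\nu+\varepsilon)$ against $k$ patches.

### 6.2 Limitations and Future Work

**Independence.** Overlapping receptive fields and natural images produce dependent features. The theorem does not cover them.

**Form of the defense.** The result concerns the masked sums of Section 2.3, not the particular sliding-window rule of [19]. Our masks may extend beyond the patch, and there they may remove some feature values while keeping others. The construction uses the distributions and the threat model, and it may take exponential time.

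**Size of the loss.** For fixed $\varepsilon$ the proof gives $K=O(\log^{17}d)$. We have not optimized this bound, and it has no numerical force at present feature-map sizes. Whether a constant $K$ suffices for the comparison with $\mathrm{opt}$ remains open.

## 7 Related Work

### 7.1 Adversarial Patch Defenses

The secure aggregation problem and masked sums of local evidence come from PatchGuard [19]. The two-mask certificate is due to PatchCleanser [20]. PatchCURE [21] applies it to local features with linear aggregation, and is the architecture closest to ours. CertMask [23] optimizes how masks cover a patch. These works establish sound certificates. We are not aware of an earlier comparison with all classifiers that holds for arbitrary patch families and product distributions.

### 7.2 Optimal Robust Classification

Huber [10] proved that clipped likelihood ratios are optimal under independent contamination of the observations. Delgosha, Hassani and Pedarsani [6] proved that filtering and truncation are asymptotically optimal for diagonal Gaussian models under $\ell_0$ attacks. These are the closest optimality results, and both concern corruption without spatial structure. Couplings as lower bounds on robust error appear in [1]. Blanc and Valiant [3] equate adaptive and oblivious corruption of i.i.d. samples, up to a polynomial change in sample size. Our comparison keeps the data fixed, allows any family of locations, and changes the attack budget.

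### 7.3 Probabilistic Tools

Theorem 1 is similar in spirit to the Kahn–Kalai theorem [15], where a simple obstruction determines a threshold up to a logarithm. It also resembles the solution of Talagrand's convexity problem [9], which turns convex domination by a Gaussian into a sum of three Gaussians. We use neither result.

The functional in Lemma 4 is a variant of the information bottleneck [18]. Stabilizing a distribution by revealing a little information is the idea behind pinning lemmas [14, 16] and Eldan's decompositions [7]. What we add is the chain of observers and the nested weakening of the attack. Lemma 2 adapts Sudakov minoration and the decomposition of a process into a chained part and an absolutely summable part [17].

## 8 Conclusion

For independent local features, the class evidence splits into two parts. Binary masks protect one part at almost no cost in accuracy. An attacker with polylogarithmically more patches cancels the other, without choosing their locations adaptively. Up to that factor, no secure aggregation mechanism improves on masking and adding.

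## References

[1] A. N. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019.

[2] A. Birnbaum. On the foundations of statistical inference: binary experiments. *Ann. Math. Statist.*, 1961.

[3] G. Blanc, G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548.

[4] T. Brown, D. Mané, A. Roy, M. Abadi, J. Gilmer. Adversarial patch. NeurIPS Workshops, 2017.

[5] P. Chiang, R. Ni, A. Abdelkader, C. Zhu, C. Studer, T. Goldstein. Certified defenses for adversarial patches. ICLR, 2020.

[6] P. Delgosha, H. Hassani, R. Pedarsani. Robust classification under $\ell_0$ attack for the Gaussian mixture model. *SIAM J. Math. Data Sci.*, 2022.

[7] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*, 2020.

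[8] D. Freedman. The Poisson approximation for dependent events. *Ann. Probab.*, 1974.

[9] D. M. Hua, A. Song, S. Tudose. On Talagrand's convexity conjecture. arXiv:2605.10908.

[10] P. J. Huber. A robust version of the probability ratio test. *Ann. Math. Statist.*, 1965.

[11] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[12] A. Levine, S. Feizi. (De)randomized smoothing for certifiable defense against patch attacks. NeurIPS, 2020.

[13] J. H. Metzen, M. Yatsura. Efficient certified defenses against patch attacks on image classifiers. ICLR, 2021.

[14] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

[15] J. Park, H. T. Pham. A proof of the Kahn–Kalai conjecture. *J. Amer. Math. Soc.*, 2024.

[16] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

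[17] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer, 2021.

[18] N. Tishby, F. Pereira, W. Bialek. The information bottleneck method. Allerton, 1999.

[19] C. Xiang, A. N. Bhagoji, V. Sehwag, P. Mittal. PatchGuard: A provably robust defense against adversarial patches via small receptive fields and masking. USENIX Security, 2021.

[20] C. Xiang, S. Mahloujifar, P. Mittal. PatchCleanser: Certifiably robust defense against adversarial patches for any image classifier. USENIX Security, 2022.

[21] C. Xiang, T. Wu, S. Dai, J. Petit, S. Jana, P. Mittal. PatchCURE: Improving certifiable robustness, model utility, and computation efficiency of adversarial patch defenses. arXiv:2310.13076.

[22] Z. Zhang, B. Yuan, M. McCoyd, D. Wagner. Clipped BagNet: Defending against sticker attacks with clipped bag-of-features. DLS, 2020.

[23] CertMask: Certifiable defense against adversarial patches via theoretically optimal mask coverage. arXiv:2511.09834.

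## Appendix A: Reduction to Paired Models

We use Birnbaum's decomposition of a binary experiment into two-outcome experiments [2]. Symbols with $\mu=0$ receive evidence zero and can be ignored.

**Reducing one feature.** Cut $[-1,1]$ into $\lceil d/\varepsilon\rceil$ equal intervals. Let $\bar\theta(x_i)$ be the conditional mean of $\theta$ under $\mu_i$, given the interval containing $\theta(x_i)$. Under $\mu_i$, the variable $\bar\theta$ has mean zero and at most $\lceil d/\varepsilon\rceil$ values.

Its law is a mixture of a point mass at zero and at most that many mean-zero two-point laws. To see this, repeatedly subtract the largest possible multiple of such a two-point law. Each step exhausts one value.

Given $x_i$, sample the mixture component $e$ from its conditional law given $\bar\theta(x_i)$, using an independent seed. Put $\delta_e=\mathbb E_\mu[|\bar\theta|\mathbf 1\{e\}]$. Output $a_i=e^\pm$ according to the sign of $\bar\theta$, with $\theta(a_i)=\bar\theta$. If $\bar\theta=0$ or $\delta_e<\varepsilon/n_0$, output a blank with $\theta(a_i)=0$ instead. This procedure does not use $y$.

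**The error.** Let $\hat\mu_i$ be the joint law of $(x_i,a_i)$ when $x_i\sim\mu_i$. Given $y$, the true joint law is $\hat\mu_i(1+y\theta(x_i))$. Define the *ideal* law to be $\hat\mu_i(1+y\theta(a_i))$. Their total variation distance is

$$\tfrac12\,\mathbb E_{\hat\mu_i}|\theta(x_i)-\theta(a_i)|\le\frac\varepsilon d+\frac{\varepsilon}{2d}.$$

The product laws therefore differ by at most $2\varepsilon$. Under the ideal law, $a$ follows a paired model, and the law of $x_i$ given $a_i$ does not depend on $y$.

**Transferring the defense.** For fixed seeds, each $a_i$ is a function of $x_i$. A masking defense for $a$ then pulls back to a masking defense for $x$. Averaging shows that some choice of seeds loses at most $2\varepsilon$ in certified accuracy.

**Transferring the attack.** The attacker computes $a$ from $x$ and runs the blind attack to obtain $a'$. Wherever $a'_i\ne a_i$, it resamples $x_i$ from its ideal conditional law given $a'_i$. Under the ideal law, the result is $a'$ passed through a channel that does not depend on $y$, so it is no more informative than $a'$. Passing to the true law changes every classifier's accuracy by at most $2\varepsilon$. ∎
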